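# Approximate lane cost balancing with equal carrier shares: a conditional lower bound and a matching algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lane cost balancing constraint of Lim, Qin and Xu (2012) requires each lane's average freight rate to be at most $1+\alpha$ times the lowest quote of any selected carrier. They showed that minimizing $\alpha$ is strongly NP-hard. We determine the time needed to come close to the minimum on instances where $k$ carriers must share all $n$ lanes equally, $k\ge(\ln n)^2$, and quotes on a lane differ by at most a fixed factor $R$. Suppose that a plan with factor $\alpha$ exists and that factor $\beta<R-1$ is acceptable. If these constants satisfy $(1+\alpha)^r<1+\beta<(1+\alpha)^{r+1}$ for an integer $r\ge1$, then the best randomized running time on inputs of length $N$ is $N^{(\log N)^{1/r\pm o(1)}}$. The upper bound is unconditional. The lower bound assumes the randomized Almost-Exponential Time Hypothesis, and it holds even if quantity limits and minimum quantity commitments may be violated by any constant factor.

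## 1. Introduction

A shipper that buys ocean transport for several financially independent divisions must give each of them a defensible freight rate. Every division sees the quotes of the contracted carriers and compares its own rate with the cheapest one. Lim et al. (2012) met this situation at the buying office of a large retailer. Their freight allocation problem with lane cost balancing constraint (FAPLCB) caps the relative excess on every lane by a balancing factor $\alpha$. It also limits the share of each carrier and guarantees each selected carrier a minimum quantity commitment (MQC).

Their decision support system first estimates the smallest feasible factor $\alpha^-$ and then plots total cost against $\alpha$ from that point on. They proved that computing $\alpha^-$ is strongly NP-hard, and they estimate it by tabu search. This leaves room for a fast method that comes provably close to $\alpha^-$, perhaps by bending the MQCs and share limits.

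We show that no such method exists, assuming that randomized algorithms for 3SAT need almost exponential time. If quotes on a lane differ by at most a factor $R$, every allocation achieves the factor $R-1$. Polynomial time cannot guarantee any smaller constant. This remains true if $\alpha^-$ is promised to be below an arbitrarily small positive constant, and if the MQCs and share limits may be violated by any constant factor.

The proof uses only instances in which the shipper picks $k\ge(\ln n)^2$ carriers and divides each of the $n$ lanes equally among them. For these instances we also give an algorithm that matches the lower bound. The required time falls in discrete steps, at the integer powers of $1+\alpha$. Table 1 illustrates this for $R=1.5$, the spread used in the instance generator of Lim et al. (2012) before discounts.

**Table 1.** Time to find a plan with factor $\beta$ when one with factor 10% exists (equal shares, $k\ge(\ln n)^2$, $R=1.5$; lower bounds under Hypothesis 1).

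| Accepted factor $\beta$ | Time on inputs of length $N$ |
|---|---|
| $10\%<\beta<21\%$ | $N^{(\log N)^{1\pm o(1)}}$ |
| $21\%<\beta<33.1\%$ | $N^{(\log N)^{1/2\pm o(1)}}$ |
| $33.1\%<\beta<46.41\%$ | $N^{(\log N)^{1/3\pm o(1)}}$ |
| $46.41\%<\beta<50\%$ | $N^{(\log N)^{1/4\pm o(1)}}$ |
| $\beta\ge50\%$ | any $k$ carriers will do |

Section 2 reviews earlier work, and Section 3 gives the model and the theorems. Section 4 describes and analyzes the algorithm, and Section 5 concludes. The lower bounds are proved in Appendix A and the algorithmic guarantees are completed in Appendix B.

## 2. Related works

Lim et al. (2006) introduced the transportation problem with MQC and gave a greedy approximation for metric costs. Minimum quantities make general network flow problems inapproximable (Krumke and Thielen, 2011; Thielen and Westphal, 2013). These models have no balancing constraint. For that constraint, the closest results are Theorems 1 and 3 of Lim et al. (2012), which concern exact feasibility and exact minimization of $\alpha$. We know of no earlier approximation bounds for $\alpha^-$.

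With equal shares, the problem resembles min-max selecting items, where $k$ items are chosen to minimize the worst cost over $n$ scenarios. That problem has no constant-factor approximation unless P = NP (Kasperski et al., 2013), and has an $O(\log n/\log\log n)$-approximation (Doerr, 2013). However, when costs are bounded and $k$ is much larger than $\log n$, rounding its linear relaxation nearly solves it. Lane cost balancing stays hard in this regime because the benchmark price depends on the selection.

Our reduction belongs to the family of subexponential "birthday repetition" reductions of Aaronson et al. (2014). Braverman et al. (2015) used that method to obtain a nearly tight bound of about $N^{\log N}$ for the best approximate Nash equilibrium. Like Manurangsi (2017) and Dinur and Manurangsi (2018), we work with a consistency graph of partial assignments. The new step is to turn distances in this graph into prices and to analyze agreement along paths of length $r$, which produces the exponent $1/r$. To keep $k$ small we use a union bound over short fingerprints, as in the container method (Balogh et al., 2015).

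The algorithm combines entropy projection (Csiszár, 1975) with dependent rounding (Srinivasan, 2001). We bound its search tree by a power of a size measure, in the spirit of the multifilter of Diakonikolas et al. (2018).

## 3. Problem description and formulation

There are $m$ carriers and $n$ lanes. Lane $j$ has demand $d_j>0$ and share limit $q_j$. Carrier $i$ has MQC $b_i$ and quotes $p_{ij}>0$. We write $\alpha$ as a fraction rather than a percentage. A plan consists of binary selection variables $y_i$ and volumes $x_{ij}\ge0$ such that

$$\sum_i x_{ij}=d_j\quad\forall j,\tag{1}$$
$$\sum_j x_{ij}\ge b_iy_i\quad\forall i,\tag{2}$$
$$x_{ij}\le q_jd_jy_i\quad\forall i,j,\tag{3}$$
$$\sum_i p_{ij}x_{ij}\le(1+\alpha)\,d_j\min\{p_{ij}:y_i=1\}\quad\forall j.\tag{4}$$

The FAPLCB also has alliance limits, which we set to 100%. The smallest $\alpha$ for which a plan exists is $\alpha^-$. A plan *with tolerance* $\tau\ge1$ satisfies (1)–(4) with $b_i/\tau$ in place of $b_i$ and $\tau q_j$ in place of $q_j$. The *spread* of an instance is $\max_{j,i,i'}p_{ij}/p_{i'j}$, and $N$ is its encoding length.

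An instance has *equal shares* if, for some integer $k\le m$, all $q_j=1/k$ and all $b_i=\frac1k\sum_jd_j$. Constraints (1)–(3) then say exactly that a set $S$ of $k$ carriers is selected and that each receives $d_j/k$ on lane $j$. Thus $\alpha^-=\min_{|S|=k}\alpha(S)$, where

$$1+\alpha(S)=\max_j\frac{\frac1k\sum_{i\in S}p_{ij}}{\min_{i\in S}p_{ij}}.$$

Let $\mathcal E(R)$ be the class of equal-share instances with spread at most $R$ and $k\ge(\ln n)^2$. Randomized algorithms are required to succeed with probability at least $2/3$.

**Hypothesis 1 (randomized Almost-ETH).** There is no $\varepsilon>0$ for which a randomized algorithm decides 3SAT formulas with $L$ clauses in time $O(2^{L^{1-\varepsilon}})$.

The deterministic version is proposed in the 2026 revision of Manurangsi (2017). That revision reports that the original Exponential Time Hypothesis and its gap version have been refuted, by an algorithm whose running time is compatible with Hypothesis 1. We use neither of those older hypotheses.

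**Theorem 1.** *Fix an integer $r\ge1$ and rationals $0<\alpha\le\beta$, $\tau\ge1$ and $R$ such that*
$$1+\beta<\min\{R,(1+\alpha)^{r+1}\}.$$
*Let $0<\varepsilon<1/r$. Under Hypothesis 1, no randomized algorithm with running time $N^{O((\log N)^{1/r-\varepsilon})}$ distinguishes the following two cases on $\mathcal E(R)$:*

*(a) there is a plan with factor $\alpha$;*

*(b) there is no plan with factor $\beta$, even with tolerance $\tau$.*

*This holds even if $k\le(\log_2n)^8$, all demands equal 1, and at most $r+2$ different prices occur.*

**Proof.** See Appendix A. □

For any $0<\alpha\le\beta<R-1$, some $r$ satisfies the condition. This gives the statement about polynomial time in Section 1, which applies to the full FAPLCB because it contains $\mathcal E(R)$. On $\mathcal E(R)$ the exponent $1/r$ is best possible.

**Theorem 2.** *Fix an integer $r\ge1$ and positive rationals $\alpha,\beta,R$ with $1+\beta>(1+\alpha)^r$. Given an instance in $\mathcal E(R)$ with $\alpha^-\le\alpha$, a randomized algorithm finds a plan with factor $\beta$, without tolerance, in time $m^{O((\log m)^{1/r})}N^{O(1)}$.*

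**Proof.** See Appendix B. □

Theorems 1 and 2 together give the bound in the abstract and Table 1. Theorem 2 also explains why we assume more than P ≠ NP. For $\beta>\alpha$, distinguishing (a) from (b) cannot be NP-hard unless NP has randomized quasi-polynomial algorithms.

The next two theorems concern balancing factors that tend to zero.

**Theorem 3.** *Given any equal-share instance with spread at most $R$ and an integer $1\le r\le m$, a randomized algorithm finds, in time $m^{O((\log m)^{1/r})}N^{O(1)}$, a set $S$ of $k$ carriers with*
$$\alpha(S)\le16rR\,\alpha^-+\frac{R\,(9+\ln(10n))}{k}.$$
*For $m\ge3$ and $r=\lceil\ln\ln m\rceil$, the time is polynomial.*

**Proof.** See Appendix B. □

So for fixed $R$ and $k/\ln(10n)\to\infty$, polynomial time achieves $\alpha(S)=o(1)$ whenever $\alpha^-=o(1/\ln\ln m)$. Improving this threshold by much would have consequences for 3SAT.

**Theorem 4.** *Fix rationals $0<\beta<R-1$. Let $f(N)\le\beta$ satisfy $f(N)\ln\ln N/\ln\ln\ln N\to\infty$. Suppose a randomized polynomial-time algorithm distinguishes $\alpha^-\le f(N)$ from $\alpha^->\beta$ on $\mathcal E(R)$. Then, for every constant $A>0$, 3SAT with $L$ clauses has a randomized algorithm with running time $2^{O(L/(\ln L)^A)}$.*

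**Proof.** See Appendix A. □

## 4. Solution methodology

### 4.1. Entropy branching

Fix $\alpha>0$. Scale each lane so that its lowest quote is 1, which puts all quotes in $[1,R]$. A selection $S$ is represented by the vector with entries $1/k$ on $S$ and 0 elsewhere. This vector lies in

$$Y=\Big\{w\in\mathbb R^m:\ \sum_iw_i=1,\ 0\le w_i\le1/k\Big\}.$$

For a lane $j$ and a threshold $\theta>0$, consider the two restrictions

$$w_i=0\quad\text{whenever }p_{ij}\le\theta,\tag{5}$$
$$\sum_iw_i(p_{ij}-\theta)^+\le\alpha\theta.\tag{6}$$

If $\alpha(S)\le\alpha$, the vector of $S$ satisfies at least one of them. Indeed, if (5) fails, the lowest selected quote $p^*$ is at most $\theta$. The left side of (6) is then at most $\sum_iw_i(p_{ij}-p^*)\le\alpha p^*\le\alpha\theta$.

For a polytope $P\subseteq Y$, let $P_0(j,\theta)$ and $P_1(j,\theta)$ be the results of adding (5) and (6), respectively. Let $H(w)=-\sum_iw_i\ln w_i$ and $\zeta=1/(100m^2)$. For an integer parameter $c\ge1$, define

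$$V(P)=\zeta^{-1}\exp\Big(c\max_{w\in P}H(w)\Big),\qquad V(\emptyset)=0.$$

**Algorithm 1. Entropy branching**

1. Start with a list containing only $Y$.
2. If the list is empty, report that $\alpha^->\alpha$ and stop. Otherwise remove a polytope $P$ from it.
3. For every lane $j$ and every quote $\theta$ on that lane, estimate $V(P)$, $V(P_0(j,\theta))$ and $V(P_1(j,\theta))$ within $1/10$.
4. If the estimates for some pair $(j,\theta)$ satisfy $\hat V(P_0)+\hat V(P_1)\le\hat V(P)-1/2$, add the nonempty children for one such pair to the list and go to step 2.
5. Otherwise let $w$ be the maximizer of $H$ on $P$. Compute $\hat w\in Y$ with $\|\hat w-w\|_1\le\zeta$, round $k\hat w$ to a set $S$ as in Section 4.3, and return $S$.

Each execution of step 4 lowers the total of $V$ over the unexplored polytopes by at least $1/5$. Since $V(Y)=m^c/\zeta$, there are $m^{O(c)}$ iterations. If $\alpha^-\le\alpha$, some unexplored polytope always contains the vector of an optimal selection, so the algorithm reaches step 5.

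Write $\mathrm{KL}(w'\|w)=\sum_iw'_i\ln(w'_i/w_i)$. We use three standard facts (Csiszár, 1975; Cover and Thomas, 2006).

- If $w$ maximizes $H$ on a convex set containing $w'$, then $H(w)-H(w')\ge\mathrm{KL}(w'\|w)$.
- Pinsker's inequality states that $\mathrm{KL}(w'\|w)\ge\frac12\|w'-w\|_1^2$.
- For a set $F$ of carriers, $\mathrm{KL}(w'\|w)\ge w'(F)\ln(1/w(F))-\ln2$. The term $\ln2$ can be dropped if $w'(F)=1$.

Every polytope in the search is defined by $Y$ and at most $2mn$ distinct restrictions. The ellipsoid method maximizes $H$ over it within any additive error, in time polynomial in its encoding length and the number of bits of accuracy (Grötschel et al., 1988). Step 3 needs $O(c\log m)$ bits. By the first two facts, error $\zeta^2/2$ suffices in step 5. The total time is therefore $m^{O(c)}N^{O(1)}$.

### 4.2. Prices at the final node

Let $w$ be the exact maximizer in step 5, and fix a lane $j$. Let $\delta(\theta)$ be the $w$-mass of the carriers with $p_{ij}\le\theta$. Let $\kappa(\theta)$ be the minimum of $\mathrm{KL}(w'\|w)$ over probability vectors $w'$ satisfying (6), with value $\infty$ if there are none.

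**Lemma 1.** *For every $\theta>0$,*
$$(1-\delta(\theta))^c+e^{-c\kappa(\theta)}>1-\zeta.\tag{7}$$
*In particular,*
$$\delta(\theta)<e^{-c\kappa(\theta)}+\zeta.\tag{8}$$

**Proof.** If $\theta<1$, then $\delta(\theta)=0$ and (7) is immediate. Otherwise let $\theta'$ be the largest quote not exceeding $\theta$. The test in step 4 failed for $(j,\theta')$, so

$$V(P_0)+V(P_1)>V(P)-1\ge(1-\zeta)V(P).$$

Vectors in $P_0$ are supported on a set of $w$-mass $1-\delta(\theta)$. The first and third facts give $V(P_0)\le(1-\delta(\theta))^cV(P)$. Vectors in $P_1$ satisfy (6) at $\theta'$ and hence at $\theta$, so $V(P_1)\le e^{-c\kappa(\theta)}V(P)$. This proves (7), and (8) follows from $(1-\delta)^c\le1-\delta$. □

As a consequence, the mass of cheap quotes decreases doubly exponentially as the threshold is lowered. Given $r\ge1$ and $0<\gamma<1$, put

$$t=\Big\lceil\big(16\ln(1/\zeta)\big)^{1/r}\Big\rceil,\quad g=1+\frac{\alpha}{1-\gamma},\quad\Delta=4^{-1/\gamma},\quad\Delta_s=\max\{\Delta^{t^s},2\zeta\}.\tag{9}$$

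Then $2\le t=O((\log m)^{1/r})$ and $\Delta_r=2\zeta$.

**Lemma 2.** *Suppose $c\ge2(t+1)/\gamma$ and $2\zeta\le\Delta$. If $s\ge0$ and $\delta(\theta)\le\Delta_s$, then $\delta(\theta/g)\le\Delta_{s+1}$.*

**Proof.** Let $w'$ satisfy (6) at $\theta/g$. By Markov's inequality, its mass on quotes above $\theta$ is at most $\alpha/(g-1)=1-\gamma$. The third fact and $\Delta_s\le\Delta$ give

$$\kappa(\theta/g)\ge\gamma\ln(1/\Delta_s)-\ln2\ge\tfrac\gamma2\ln(1/\Delta_s).$$

By (8), $\delta(\theta/g)\le\Delta_s^{t+1}+\zeta\le\frac12\Delta_s^t+\zeta\le\Delta_{s+1}$. □

### 4.3. Rounding

The vector $k\hat w$ has entries in $[0,1]$ that sum to $k$. Dependent rounding (Srinivasan, 2001) produces in polynomial time a set $S$ with $|S|=k$, $\Pr[i\in S]=k\hat w_i$, and $\Pr[F\subseteq S]\le\prod_{i\in F}k\hat w_i$ for every set $F$.

Call $\phi_j>0$ a *floor* for lane $j$ if the carriers with $p_{ij}<\phi_j$ have $w$-mass at most $2\zeta$.

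**Lemma 3.** *Let $\phi_j$ be a floor for each lane, let $E_j=\sum_iw_i(p_{ij}-\phi_j)^+$, and let $0<\varepsilon\le1$. With probability at least $2/3$, every lane satisfies $\min_{i\in S}p_{ij}\ge\phi_j$ and*
$$\frac1k\sum_{i\in S}p_{ij}\le\phi_j+(1+\varepsilon)(E_j+R\zeta)+\frac{R\ln(10n)}{\varepsilon k}.$$

**Proof.** A carrier that quotes below some floor has $w_i\le2\zeta$. All such carriers together have $\hat w$-mass at most $3\zeta m$. The probability that any of them is selected is at most $3\zeta mk\le0.03$.

For lane $j$, let $Z=\sum_{i\in S}(p_{ij}-\phi_j)^+/R$. Each term lies in $[0,1]$, and $\mathbb EZ\le k(E_j+R\zeta)/R$. Expanding $e^{\varepsilon Z}$ as a product and using the bound on $\Pr[F\subseteq S]$ gives

$$\mathbb Ee^{\varepsilon Z}\le\exp\big((e^\varepsilon-1)\mathbb EZ\big)\le\exp\big(\varepsilon(1+\varepsilon)\mathbb EZ\big).$$

Hence $Z\le(1+\varepsilon)\mathbb EZ+\ln(10n)/\varepsilon$, except with probability $1/(10n)$. The average selected quote is at most $\phi_j+RZ/k$, and a union bound completes the proof. □

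## 5. Conclusions

Under randomized Almost-ETH, no polynomial-time replacement for the tabu search of Lim et al. (2012) can guarantee a constant balancing factor better than the one implied by the price spread. Relaxing the quantity constraints by a constant factor does not change this. For equal shares, fixed spread and $k\ge(\ln n)^2$, we have determined how much additional time is needed, up to the $o(1)$ in the exponent of $\log N$.

These are asymptotic worst-case results, and they do not conflict with the good performance reported on instances with a few dozen carriers. Our algorithm covers equal shares only and does not minimize total cost. The boundary cases $1+\beta=(1+\alpha)^r$ remain open, as does the factor of about $\ln\ln\ln N$ between Theorems 3 and 4.

## Appendix A. Proofs of Theorems 1 and 4

We use the PCP theorem of Dinur (2007) in the form stated by Dinur and Manurangsi (2018, Theorem 6). There are constants $\xi,B,a>0$ and a polynomial-time map from 3SAT formulas with $L$ clauses to 3SAT formulas $\Phi$ with $M=O(L\ln^aL)$ clauses, with the following properties. Each variable of $\Phi$ occurs in at most $B$ clauses. A satisfiable input gives a satisfiable $\Phi$. An unsatisfiable input gives a *far* $\Phi$, meaning that every assignment falsifies at least $\xi M$ clauses.

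Let $\nu$ be the number of variables occurring in $\Phi$, so that $\nu/3\le M\le B\nu$. Throughout, $\nu$ is sufficiently large in terms of the constants.

**Lemma 4.** *Fix $R>1$ and $\tau\ge1$. Let $r\ge1$ and $h,t\ge2$ be integers with*
$$r,h\le\ln^2\nu,\qquad t^{r+1}\le\nu/\ln^7\nu.$$
*Let $\lambda>1$ be a rational with $O(\log\nu)$ bits and $\lambda^{r+1}\le R$. There is a randomized procedure, running in time $2^{O(\nu\ln t/t)}$, that either gives no output or outputs an instance in $\mathcal E(R)$. The instance has unit demands, prices in $\{1,\lambda,\dots,\lambda^{r+1}\}$, $n\ge2^{\sqrt\nu}$ and $k\le(\log_2n)^8$. With probability $1-o(1)$:*

*(i) if $\Phi$ is satisfiable, an instance is output and $1+\alpha^-\le\lambda+R/h$;*

*(ii) if $\Phi$ is far, an output instance has no plan with tolerance $\tau$ and factor $\beta$ whenever $1+\beta\le(1-1/h)\lambda^{r+1}$.*

In the construction, carriers are partial assignments, and prices grow with the distance from a reference carrier in a consistency graph. A satisfying assignment yields a clique, whose members are all at nearly the same distance. Conversely, a balanced selection must contain many short connections, and these allow each of its members to be described using very few bits. When $\Phi$ is far, too few carriers have such descriptions.

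### A.1. Construction

Set

$$\ell=\lceil2t^r\ln\nu\rceil,\qquad K=hr\ell,\qquad k=K\nu^3,\qquad G=\lceil M/t\rceil.$$

The assumptions imply

$$\nu/t\ge\sqrt\nu,\qquad K\ln\nu\le\frac{3\nu}{t\ln\nu}=o(\nu/t),\qquad\nu^3\le k\le\nu^4.\tag{10}$$

**Windows.** Choose sets of variables $X_1,\dots,X_K$ by placing each variable in each set independently with probability $1/t$. For $W\subseteq[K]$, write $X(W)=\bigcap_{v\in W}X_v$. A *system* is a sequence $W_1,\dots,W_\ell$ of pairwise disjoint nonempty subsets of $[K]$, each of size at most $r$. There are at most $(\ell+1)^K\le\nu^K$ systems. With probability $1-o(1)$:

- **(W1)** $|X_v|\le2\nu/t$ for every $v$.
- **(W2)** For every system, at most $K$ variables lie outside $\bigcup_sX(W_s)$.

By the Chernoff bound, (W1) fails with probability at most $Ke^{-\nu/(3t)}$. For (W2), fix a system. Its sets are disjoint, so a variable is missed with probability at most $(1-t^{-r})^\ell\le\nu^{-2}$, independently of other variables. The probability that more than $K$ variables are missed is at most $\nu^{K+1}\nu^{-2(K+1)}$. Summing over systems gives at most $1/\nu$.

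The procedure stops without output if (W1) fails. In the analysis we condition on both properties.

**Carriers.** Split the clauses into $G$ groups of size $t$, padding the last group with always-true clauses that have no variables. A *profile* consists of:

- a window index $v\in[K]$;
- a choice of one clause from each group;
- an assignment to $X_v$ and to the variables of the chosen clauses that satisfies those clauses.

Let $\Omega$ be the set of profiles. Then

$$|\Omega|\le Kt^G2^{2\nu/t+3G}=2^{O(\nu\ln t/t)}.$$

Make each profile a carrier independently with probability $2\nu^3/t^G$. This is less than 1 because $G\ge\sqrt\nu/3$. Stop without output if there are fewer than $k$ carriers.

**Lanes and prices.** Two partial assignments are *consistent* if they agree wherever both are defined. Two profiles are adjacent if their assignments are consistent.

For each $u\in\Omega$ and each $F\subseteq[K]$ with $|F|\le r\ell$, create a lane $(u,F)$ with demand 1. Its graph is induced by $u$ and all profiles in $\Omega$ whose window index is outside $F$. The *level* of a profile on this lane is its distance from $u$ in that graph, capped at $r+1$. Profiles that are unreachable or outside the graph have level $r+1$. A carrier of level $s$ quotes $\lambda^s$.

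Duplicate lanes if necessary so that $n\ge2^{\sqrt\nu}$, and impose equal shares with parameter $k$. The instance is built in time $2^{O(\nu\ln t/t)}$. Since $\ln n=O(\nu)$, (10) gives $(\ln n)^2\le k\le(\log_2n)^8$.

### A.2. Proof of Lemma 4(i)

Fix a satisfying assignment. For each window index, exactly $t^G$ profiles are consistent with it, one for each choice of clauses. On average $2\nu^3$ of them become carriers. With probability at least $1-Ke^{-\nu^3/4}$, every index has at least $\nu^3$ such carriers. Select exactly $\nu^3$ for each index, which gives a set $S$ of $k$ mutually adjacent carriers.

Consider a lane $(u,F)$. The members of $S$ that lie in its graph form a nonempty clique, so their levels differ by at most 1. The other members have the maximum level and make up at most a fraction $|F|/K\le1/h$ of $S$. Hence the lowest selected quote $p^*\ge1$ is attained in the clique. The average selected quote is at most $\lambda p^*+R/h\le(\lambda+R/h)p^*$. □

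### A.3. Proof of Lemma 4(ii)

Let $\Phi$ be far, and let $T\subseteq\Omega$ with $|T|\le\nu^2$. A *record over $T$* is a system $W_1,\dots,W_\ell$ together with profiles $e_1,\dots,e_\ell\in T$ such that the window index of $e_s$ belongs to $W_s$. In particular, $e_s$ assigns a value to every variable in $X(W_s)$.

A record defines a partial assignment $\sigma$ on $\bigcup_sX(W_s)$. Each variable takes its value from $e_s$, where $s$ is the first index for which the variable lies in $X(W_s)$. Let $\Gamma(T)$ be the set of profiles consistent with the partial assignment of at least one record over $T$. This set does not depend on which profiles became carriers.

*Step 1: $\Gamma(T)$ is small.* There are at most $\nu^K\nu^{2\ell}\le\nu^{3K}$ records. Fix one. By (W2), its assignment $\sigma$ leaves at most $K$ variables undefined. Therefore at least $\xi M-BK\ge\xi M/2$ clauses are fully assigned and falsified by $\sigma$.

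A profile consistent with $\sigma$ cannot choose any of these clauses. If the groups contain $c_1,\dots,c_G$ of them, the number of remaining clause choices is

$$\prod_{i=1}^G(t-c_i)\le t^Ge^{-\xi M/(2t)}.$$

Given the window index and the clause choice, at most $2^K$ assignments are consistent with $\sigma$. By (10),

$$|\Gamma(T)|\le(2\nu^3)^K\,Kt^Ge^{-\xi M/(2t)}\le Kt^Ge^{-\xi M/(4t)}\le Kt^Ge^{-\xi\sqrt\nu/12}.$$

*Step 2: no $\Gamma(T)$ contains many carriers.* The number $Z$ of carriers in $\Gamma(T)$ is binomial with mean at most $2ke^{-\xi\sqrt\nu/12}$. The bound $\Pr[Z\ge x]\le(e\,\mathbb EZ/x)^x$ gives

$$\Pr\Big[Z\ge\frac{k}{2\tau}\Big]\le\big(4e\tau\,e^{-\xi\sqrt\nu/12}\big)^{k/(2\tau)}\le e^{-c_0\nu^{7/2}}$$

for a constant $c_0>0$. There are at most $(|\Omega|+1)^{\nu^2}=e^{O(\nu^3)}$ sets $T$. So with probability $1-o(1)$, every $\Gamma(T)$ contains fewer than $k/(2\tau)$ carriers. Assume this from now on.

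*Step 3: choosing $T$ for a given plan.* Suppose a plan with tolerance $\tau$ and factor $\beta$ exists, where $1+\beta\le(1-1/h)\lambda^{r+1}$. Let $S$ be its selection. The relaxed constraints (1)–(3) give $k/\tau\le|S|\le\tau k$.

On a lane $(u,F)$ with $u\in S$, the lowest selected quote is 1. By (4), at least a fraction $1/h$ of the lane's volume goes to carriers of level at most $r$. Each carrier takes at most $\tau/k$. Hence at least $k/(h\tau)\ge|S|/(h\tau^2)$ members of $S$ have level at most $r$.

A sample of $\nu^2$ independent uniform members of $S$ misses all of these with probability at most $e^{-\nu^2/(h\tau^2)}<1/n$. Consequently there is a set $T\subseteq S$ with $|T|\le\nu^2$ that contains a carrier of level at most $r$ on every lane $(u,F)$ with $u\in S$.

*Step 4: $S\subseteq T\cup\Gamma(T)$.* Fix $u\in S\setminus T$. We build a record over $T$. Given $W_1,\dots,W_{s-1}$ with $s\le\ell$, let $F$ be their union, so $|F|\le r\ell$. By Step 3, the graph of lane $(u,F)$ contains a simple path

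$$u=u_0,u_1,\dots,u_d,\qquad u_d\in T,\quad1\le d\le r.$$

Let $e_s=u_d$, and let $W_s$ be the set of window indices of $u_1,\dots,u_d$. These indices lie outside $F$, so after $\ell$ rounds we have a record.

Suppose a variable is assigned by $u$ and lies in $X(W_s)$. Then every profile on the $s$th path assigns it. Consecutive profiles are consistent, so $u$ and $e_s$ give it the same value. Thus $u$ is consistent with the partial assignment of the record, and $u\in\Gamma(T)$.

Steps 2 and 4 give $|S|<\nu^2+k/(2\tau)<k/\tau$, a contradiction. □

### A.4. Choice of parameters

In both proofs we apply the PCP map and Lemma 4, and then run the assumed algorithm. We answer "unsatisfiable" if no instance is output. A constant number of repetitions brings the error probability below $1/3$.

**Proof of Theorem 1.** Choose a rational $\lambda<1+\alpha$ with $1+\beta<\lambda^{r+1}\le R$. Choose a constant integer $h\ge2$ such that

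$$\lambda+R/h\le1+\alpha,\qquad(1-1/h)\lambda^{r+1}\ge1+\beta.$$

Let $t=\lfloor(\nu/\ln^7\nu)^{1/(r+1)}\rfloor$. With probability $1-o(1)$, a satisfiable formula leads to case (a), and a far formula leads to case (b) or to no output. The construction time and $N$ are both at most $\exp(\nu^{r/(r+1)+o(1)})$.

An algorithm with the stated running time would therefore decide the original formula in time

$$\exp\Big(\nu^{\frac r{r+1}\left(1+\frac1r-\varepsilon\right)+o(1)}\Big)+L^{O(1)}=\exp\Big(\nu^{1-\frac{\varepsilon r}{r+1}+o(1)}\Big)+L^{O(1)}.$$

Since $\nu=O(L\ln^aL)$, this contradicts Hypothesis 1. □

**Proof of Theorem 4.** Choose a rational $\omega$ with $1+\beta<e^\omega<R$. Take $\tau=1$ and

$$t=\lceil(\ln\nu)^{A+a+1}\rceil,\quad r+1=\Big\lfloor\frac{\ln\nu}{2\ln t}\Big\rfloor,\quad h=\lfloor\ln^2\nu\rfloor,\quad\lambda=1+\frac{\omega}{r+1}.$$

Then $t^{r+1}\le\sqrt\nu$, and $\lambda^{r+1}$ tends to $e^\omega$ from below. So Lemma 4 applies, and in the far case it gives $\alpha^->\beta$.

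In the satisfiable case, $\alpha^-\le\omega/(r+1)+R/h=O(\ln\ln\nu/\ln\nu)$. Because $\sqrt\nu\le\log_2N=O(\nu)$, this is $O(\ln\ln\ln N/\ln\ln N)$, which is eventually below $f(N)$. The total time is $2^{O(\nu\ln t/t)}+L^{O(1)}\le2^{O(L/(\ln L)^A)}$. □

## Appendix B. Proofs of Theorems 2 and 3

We return to the notation of Section 4, with $t$, $g$ and $\Delta_s$ as in (9).

**Proof of Theorem 2.** Choose constants $\gamma,\varepsilon\in(0,1)$ small enough that $(1+\varepsilon)g^r<1+\beta$. Let $\rho=1-(1+\alpha)/g>0$. If $k$ is below a sufficiently large constant, enumerate all selections. Otherwise $m\ge k$ is large enough that $2\zeta\le\Delta$. Run Algorithm 1 with an integer $c=O(t)$ satisfying

$$c\ge2(t+1)/\gamma,\qquad e^{-c\rho^2/(2R^2)}\le\Delta^t/2.$$

Fix a lane $j$ and let $\mu=\sum_iw_ip_{ij}\ge1$. Any probability vector $w'$ satisfying (6) at $\theta=\mu/g$ has mean price at most $(1+\alpha)\mu/g\le\mu-\rho$. Hence $\|w'-w\|_1\ge\rho/R$, and Pinsker's inequality gives $\kappa(\mu/g)\ge\rho^2/(2R^2)$. By (8),

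$$\delta(\mu/g)\le\Delta^t/2+\zeta\le\Delta_1.$$

Applying Lemma 2 a further $r-1$ times gives $\delta(\mu/g^r)\le2\zeta$. So $\phi_j=\mu/g^r$ is a floor, and $E_j\le\mu-\phi_j+2\zeta R$.

In the event described by Lemma 3, the lowest selected quote is at least $\max\{1,\mu/g^r\}$. The average selected quote is at most $(1+\varepsilon)\mu+6\zeta R+R\ln(10n)/(\varepsilon k)$. This holds on all lanes, so

$$1+\alpha(S)\le(1+\varepsilon)g^r+6\zeta R+\frac{R\ln(10n)}{\varepsilon k}.$$

Since $m\ge k$ and $\ln n\le\sqrt k$, the last two terms tend to zero as $k$ grows. The right side is therefore at most $1+\beta$. □

**Proof of Theorem 3.** First suppose that we know a positive $\alpha\ge\alpha^-$. Take $\gamma=1/2$, so that $g=1+2\alpha$ and $\Delta=1/16$. Run Algorithm 1 with $c=4t+35$. The assumptions of Lemma 2 hold.

Fix a lane $j$. For $0\le s\le r$, put

$$\eta_s=\max\{(15/16)^{t^s},3\sqrt\zeta\},$$

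and let $\theta_s$ be the smallest quote with $1-\delta(\theta_s)\le\eta_s$. Then $\eta_0=15/16$, $\eta_r=0.3/m$ and $\theta_0\le\dots\le\theta_r$. By minimality, the quotes at or above $\theta_s$ have mass at least $\eta_s$.

*Quotes below $\theta_0$.* Every $\theta<\theta_0$ has $\delta(\theta)\le1/16=\Delta_0$. Applying Lemma 2 $r$ times shows that $\phi_j=\theta_0/g^r$ is a floor. Also $\theta_0-\phi_j\le2r\alpha R$.

*Quotes above $\theta_0$.* Fix $s<r$. We have $\eta_s^t\le\eta_{s+1}$, $(15/16)^{35}<1/9$ and $\zeta\le\eta_{s+1}^2/9$. So (7) gives

$$1-e^{-c\kappa(\theta_s)}<\eta_s^c+\zeta\le\tfrac29\eta_{s+1}^2.$$

As $-\ln(1-x)\le2x$ for $0\le x\le1/2$, it follows that $\kappa(\theta_s)\le\frac49\eta_{s+1}^2$. By Pinsker's inequality, some $w'$ satisfying (6) at $\theta_s$ has $\frac12\|w'-w\|_1\le\eta_{s+1}/2$.

Let $D_s=\theta_{s+1}-\theta_s$ and $U_s=\sum_iw_i\min\{(p_{ij}-\theta_s)^+,D_s\}$. Comparing $w$ with $w'$ gives

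$$D_s\eta_{s+1}\le U_s\le\alpha R+\tfrac12D_s\eta_{s+1},$$

and so $U_s\le2\alpha R$. Adding up the contributions,

$$E_j\le(\theta_0-\phi_j)+\sum_{s<r}U_s+R\eta_r\le4r\alpha R+0.3R/m.$$

All quotes are at least 1, so Lemma 3 with $\varepsilon=1$ gives

$$\alpha(S)\le8r\alpha R+\frac{R\,(1+\ln(10n))}{k}.$$

Finally, run the algorithm for $\alpha=2^i/(rk)$, $i=0,1,\dots$, up to the first value that is at least $R$, and return the best selection found. One of these values satisfies $\alpha^-\le\alpha\le2\alpha^-+1/(rk)$, which gives the stated bound. For $r=\lceil\ln\ln m\rceil$ we have $t=O(1)$, and the time is polynomial. □
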